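\documentclass[a4paper]{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\title[Normalized Lasso and the Rule of Signs]{Lasso with Normalized Data, Binary Words and Descartes' Rule of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the complexity bounds of Dragovi\'c and Gaji\'c for the lasso with normalized data. Their central ingredient is the value of $h_{p,2}$, where $h_{p,r}$ is the largest size of a set of binary words of length $p$ that pairwise match at $r$ or more spots. We obtain $h_{p,r}$ for all $p$ and $r$, which is Kleitman's diameter theorem, by applying Descartes' rule of signs to one polynomial. The argument needs no eigenvalue computation, compression or induction, and has no separate even and odd cases. The reduction of the lasso to binary words follows from one evaluation of the covariance form. The bound on the total number of segments is proved without a general position assumption.
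\end{abstract}

\maketitle

\section{Introduction}

We study the number of segments in a solution of the lasso. The statistical part of this question is to find what normalization of the data imposes on the signs of the coefficients. The combinatorial part is to count the sign vectors that can then occur together. Our aim is to settle each part in a few lines.

The lasso, due to Tibshirani \cite{Tib}, is least squares regression under an $\ell_1$ constraint. As the constraint varies, the solution traces a polygonal chain in $\mathbb R^p$, where $p\ge2$ is the number of predictors. Mairal and Yu \cite{MY} showed that in the worst case the chain has $(3^p+1)/2$ segments, of which $2^{p-1}$ meet the interior of a $p$-dimensional orthant.

Dragovi\'c and Gaji\'c \cite{DG} found that both numbers drop for normalized data of full rank. Let $h_{p,r}$ be the largest size of a subset of $\{-1,1\}^p$ in which any two words match at $r$ or more spots. Their main result is that at most $h_{p,2}$ segments meet the interior of a $p$-dimensional orthant, and that
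\begin{equation}\label{eq:h2}
h_{2\ell,2}=2^{2\ell-1}-\frac12\binom{2\ell}{\ell},\qquad
h_{2\ell+1,2}=2^{2\ell}-\binom{2\ell}{\ell}.
\end{equation}
They also show that at most one nondegenerate segment lies on a coordinate axis, and they bound the total number of segments by
\begin{equation}\label{eq:N}
\hat N(p)=3+2\sum_{k\ge3,\ k\text{ odd}}\binom pk h_{k,2}.
\end{equation}
We prove all of these statements.

Two words match at $r$ or more spots exactly when their Hamming distance is at most $p-r$. Hence $h_{p,r}$ is the number determined by Kleitman \cite{Kl}, although \cite{DG} treats the two problems as different. Kleitman reduces the problem by compression to Katona's intersection theorem \cite{Ka}. The shortest proof of the latter known to us, by Ahlswede and Khachatrian \cite{AK}, uses a second compression and an induction. Huang, Klurman and Pohoata \cite{HKP} use the inertia bound of Cvetkovi\'c \cite{Cv} instead. For each parity of $p-r$ they design a weighted adjacency matrix, express its eigenvalues through Krawtchouk polynomials, and find their signs by generating functions. In \cite{DG}, formula \eqref{eq:h2} comes from an isomorphism with a Cayley graph, followed by the inertia bound for even $p$ and a two-layer construction for odd $p$.

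Our proof is closest to that of \cite{HKP}. It keeps the dimension count that underlies the inertia bound, and the sizes listed in \eqref{eq:kill} are, up to complementation, the Fourier levels counted there. The new step, which we have not seen in the literature, is to read the matching condition as a root of multiplicity $r$ and apply Descartes' rule. There is then no matrix to design and no spectrum to compute, and one argument covers all $p$ and $r$.

Section \ref{sec:basic} recalls the optimality conditions of the lasso. In Section \ref{sec:max} we derive from them the bound by $h_{p,2}$ and the statement about the axes. Section \ref{sec:words}, which is independent of the others, computes $h_{p,r}$. Section \ref{sec:total} treats the total number of segments.

\section{Basic notions of the lasso}\label{sec:basic}

The material of this section is standard, see e.g. \cite{MY}. Let $K$ be the covariance matrix of the predictors and $b$ the vector of their covariances with the response. Throughout, the data have full rank and are normalized, so that $K$ is positive definite and $K_{jj}=1$ for all $j$. In particular $|K_{ij}|\le1$.

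We parametrize the solution by the Lagrange multiplier $\lambda>0$ of the constraint. Thus $\beta(\lambda)$ is the minimizer of
$$
\tfrac12\langle K\beta,\beta\rangle-\langle b,\beta\rangle+\lambda\|\beta\|_1 .
$$
By strong convexity it is unique and continuous in $(\lambda,b)$. With $c(\lambda)=b-K\beta(\lambda)$, it is characterized by the conditions
\begin{equation}\label{eq:kkt}
|c_j|\le\lambda\ \text{ for all } j,\qquad c_j=\lambda\sgn\beta_j\ \text{ whenever }\beta_j\ne0.
\end{equation}

The vectors $\sgn\beta(\lambda)\in\{-1,0,1\}^p$ are called the \emph{labels} of the solution. For a label $\delta$ with support $S$, the equations in \eqref{eq:kkt} give $\beta_S=K_{SS}^{-1}(b_S-\lambda\delta_S)$, and the remaining conditions on $\beta$ and $c$ become linear inequalities in $\lambda$. So each label occupies an interval of values of $\lambda$, possibly a single point, on which $\beta$ is affine. The intervals of positive length give the \emph{segments}. As in \cite{DG,MY}, the last one, on which $\beta=0$, counts as a degenerate segment.

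\section{Complexity in the maximal dimension}\label{sec:max}

In \cite{DG}, the next property is approached by studying how the solution can pass through a coordinate axis. It is enough to compare two points of the solution.

\begin{thm}\label{thm:two}
Two labels with the same support $S$, where $|S|\ge2$, match at two or more spots of $S$.
\end{thm}

\begin{proof}
Otherwise there are $\beta(\lambda)$ and $\beta(\mu)$ with support $S$, and an index $i\in S$, such that the two vectors have opposite signs on all of $S\setminus\{i\}$. Put
$$
v=\beta(\lambda)-\beta(\mu),\qquad u=c(\lambda)-c(\mu)=-Kv .
$$
For $j\in S\setminus\{i\}$ we have $v_j\neq0$, and \eqref{eq:kkt} gives $u_j=(\lambda+\mu)\sgn v_j$. It also gives $|u_i|\le\lambda+\mu$. The vector $w=v+u_ie_i$ is nonzero and supported in $S$, and $(Kw)_j=K_{ij}u_i-u_j$ vanishes for $j=i$ because $K_{ii}=1$. Therefore
$$
\langle Kw,w\rangle=\sum_{j\in S\setminus\{i\}}v_j(K_{ij}u_i-u_j)
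\le\sum_{j\in S\setminus\{i\}}|v_j|\,(|u_i|-\lambda-\mu)\le0,
$$
which is impossible for a positive definite $K$.
\end{proof}

Distinct segments have distinct labels, so the case $|S|=p$ gives the following.

\begin{cor}\label{cor:orthants}
At most $h_{p,2}$ segments meet the interior of a $p$-dimensional orthant.
\end{cor}

\begin{prop}\label{prop:axis}
Once the solution reaches a coordinate axis, it follows that axis to the origin and stays there. In particular, at most one label has support of size one.
\end{prop}

\begin{proof}
Let $\beta(\lambda)=\tau\epsilon e_i$ with $\tau>0$ and $\epsilon=\pm1$, and let $0\le s\le\tau$. Replacing $\tau$ by $\tau-s$ adds $s\epsilon K_{ij}$ to $c_j$. Since $K_{ii}=1$ and $|K_{ij}|\le1$, conditions \eqref{eq:kkt} then hold at $\lambda+s$. Thus $\beta(\lambda+s)=(\tau-s)\epsilon e_i$. The origin satisfies \eqref{eq:kkt} at $\lambda+\tau$, and hence at all larger values.
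\end{proof}

\section{Combinatorics of binary words and the rule of signs}\label{sec:words}

We need only the following case of Descartes' rule, and we include its classical proof.

\begin{lem}\label{lem:descartes}
If a nonzero real polynomial $P(z)=\sum a_kz^k$ is divisible by $(1-z)^r$, then its sequence of nonzero coefficients changes sign at least $r$ times.
\end{lem}

\begin{proof}
Let $q$ be a product of linear factors, one for each sign change, with the root placed strictly between the two exponents involved. The numbers $a_kq(k)$ with $a_k\ne0$ are nonzero and of one sign, so $\sum a_kq(k)\ne0$. If $\deg q<r$, this sum is a linear combination of $P(1),P'(1),\dots,P^{(r-1)}(1)$, which all vanish.
\end{proof}

\begin{thm}[Kleitman]\label{thm:h}
Let $1\le r\le p$ and $d=p-r$. Then
\begin{equation}\label{eq:h}
h_{p,r}=\sum_{0\le j<d/2}\binom{p-1}{j}+\sum_{0\le j\le d/2}\binom{p-1}{j}.
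\end{equation}
\end{thm}

\begin{proof}
Denote the right-hand side by $H$, and put $m=\lceil d/2\rceil$. Suppose that the words of $A\subseteq\{-1,1\}^p$ pairwise match at $r$ or more spots, and that $|A|>H$. For $f\colon A\to\mathbb R$ and $T\subseteq\{1,\dots,p\}$, write $\hat f(T)=\sum_{x\in A}f(x)\prod_{i\in T}x_i$. Consider the linear equations
\begin{equation}\label{eq:kill}
\hat f(T)=0\quad\text{for}\quad |T|\in\{m-1,m-3,\dots\}\cup\{m+r,m+r+2,\dots\}.
\end{equation}
By Pascal's rule and $p-(m+r)=\lfloor d/2\rfloor$, the two lists contribute the two sums in \eqref{eq:h}. So there are $H$ equations in $|A|>H$ unknowns, and they have a solution $f\ne0$. Expanding the squares gives the usual MacWilliams-type identity
$$
P(z):=\sum_T(-z)^{|T|}\hat f(T)^2=\sum_{x,y\in A}f(x)f(y)\prod_{i=1}^p(1-zx_iy_i).
$$
On the right, each spot where $x$ and $y$ match gives a factor $1-z$, so $(1-z)^r$ divides $P$. Also $P(-1)=2^p\sum_xf(x)^2>0$, so $P\ne0$. On the left, the coefficient of $z^k$ is zero or has the sign $(-1)^k$, and by \eqref{eq:kill} only the exponents
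$$
\dots,\ m-4,\ m-2,\quad m,\ m+1,\ \dots,\ m+r-1,\quad m+r+1,\ m+r+3,\ \dots
$$
can occur. The parity changes just $r-1$ times along this list, which contradicts Lemma \ref{lem:descartes}. Hence $h_{p,r}\le H$.

The standard example attains the bound. Let $j(x)$ count the entries $-1$ among $x_1,\dots,x_{p-1}$. Take the $H$ words for which either $x_p=-1$ and $j(x)<d/2$, or $x_p=1$ and $j(x)\le d/2$. Two of them differ in at most $d$ of the first $p-1$ spots, and in fewer than $d$ if their last letters differ.
\end{proof}

\begin{cor}\label{cor:h2}
For $p\ge2$ we have $h_{p,2}=2^{p-1}-\binom{p-1}{\lfloor(p-1)/2\rfloor}$, which is \eqref{eq:h2}.
\end{cor}

\begin{proof}
Take $r=2$ and replace $j$ by $p-1-j$ in the second sum of \eqref{eq:h}. Each $\binom{p-1}{j}$ then occurs once, except for $j=\lfloor(p-1)/2\rfloor$, which is missing. Finally, $\binom{2\ell-1}{\ell-1}=\frac12\binom{2\ell}{\ell}$.
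\end{proof}

\section{Total complexity}\label{sec:total}

The parity count below is taken from \cite{DG}. It applies in particular to the normalized lasso-type codes defined there.

\begin{prop}\label{prop:code}
A sequence of distinct vectors in $\{-1,0,1\}^p$ has at most $\hat N(p)$ terms, provided that:
\begin{enumerate}
\item[(i)] the sizes of the supports of consecutive terms differ by one;
\item[(ii)] terms with the same support $S$, where $|S|\ge2$, match at two or more spots of $S$;
\item[(iii)] at most one term has support of size one.
\end{enumerate}
\end{prop}

\begin{proof}
By (ii) and (iii), at most $n=1+\sum_{k\ge3,\ k\text{ odd}}\binom pkh_{k,2}$ terms have support of odd size. By (i), odd and even sizes alternate, so there are at most $2n+1=\hat N(p)$ terms.
\end{proof}

The labels of a lasso solution may violate (i), since several coefficients can vanish simultaneously. We handle such data by perturbation.

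\begin{thm}\label{thm:total}
Every lasso solution with normalized data of full rank has at most $\hat N(p)$ segments.
\end{thm}

\begin{proof}
List the labels in order of increasing $\lambda$. They satisfy (ii) and (iii) by Theorem \ref{thm:two} and Proposition \ref{prop:axis}.

We check (i) for generic $b$. Given $\lambda>0$, let $S$ be the support of $\beta(\lambda)$, and let $E=\{j:|c_j(\lambda)|=\lambda\}\supseteq S$. Then $b_E$ lies in the span of a vector from $\{-1,1\}^E$ and the $|S|$ columns of $K_{ES}$. If $|E|\ge|S|+2$, this places $b$ in one of finitely many proper subspaces determined by $K$. Call $b$ generic if it avoids them, so that $|E\setminus S|\le1$ for every $\lambda$. By continuity, near $\lambda$ the coordinates in $S$ keep their signs, those outside $E$ stay zero, and a coordinate $j\in E\setminus S$ has sign $0$ or $\sgn c_j(\lambda)$. This gives (i), and Proposition \ref{prop:code} proves the bound for generic $b$.

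Now let $b$ be arbitrary, and let two segments meet at $\lambda$. Then $\beta$ is not affine near $\lambda$. Otherwise the two labels would have the same support and, by continuity of $c$, the same signs. Hence, for a small $\varepsilon>0$,
$$
\beta(\lambda-\varepsilon)+\beta(\lambda+\varepsilon)\ne2\beta(\lambda)
$$
at every such junction $\lambda$, and the intervals $[\lambda-\varepsilon,\lambda+\varepsilon]$ are disjoint. These finitely many inequalities persist for a generic $b'$ close to $b$. The solution for $b'$ has a junction in each of the intervals, so it has at least as many segments as the solution for $b$.
\end{proof}

\begin{prop}\label{prop:closed}
For every $p\ge2$,
$$
\hat N(p)=\frac{3^p+6-(-1)^p}{2}-2p\;{}_3F_2\!\left(\begin{matrix}\frac12,\ \frac{1-p}2,\ 1-\frac p2\\[1mm] \frac32,\ 1\end{matrix}\,;4\right)<\frac{3^p+1}{2}.
$$
\end{prop}

\begin{proof}
By \eqref{eq:h2} and \eqref{eq:N},
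$$
\hat N(p)=3+\sum_{k\text{ odd}}\binom pk2^k-2\sum_{j\ge0}\binom p{2j+1}\binom{2j}j,
$$
where the added terms $k=1$ and $j=0$ cancel. The first sum equals $(3^p-(-1)^p)/2$. With $(a)_j=a(a+1)\cdots(a+j-1)$, the $j$-th term of the second is
$$
\frac{p\,(1-p)_{2j}}{(2j+1)\,(j!)^2}
=p\,\frac{(\frac12)_j(\frac{1-p}2)_j(1-\frac p2)_j}{(\frac32)_j(1)_j}\,\frac{4^j}{j!},
$$
which is $p$ times the $j$-th term of the hypergeometric series. The second sum is at least $p\ge2$, and the inequality follows.
\end{proof}

\begin{remark}
For odd $p$, the closed formula in \cite{DG} is printed with the argument $8$ in place of $4$. This is a misprint: for $p=3$ it gives $3$, while the defining sum \eqref{eq:N} gives $7$.
\end{remark}

Theorem \ref{thm:h} answers the question in \cite{DG} about the values of $h_{p,r}$ for $r>2$. We end with two questions that our argument does not decide, the second of which comes from \cite{DG}.
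\begin{itemize}
\item[(Q1)] Does a lasso solution attain the bound of Corollary \ref{cor:orthants} for some $p\ge4$?
\item[(Q2)] How many segments can a lasso solution with normalized data have for large $p$?
\end{itemize}

\end{document}
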